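# The Price of Unsynchronized Sensors in Clustering Multichannel Waveforms

Claude

*Autonomous unpublished manuscript*

## Abstract

TC-CyclicClust compares two $p$-channel waveforms after one cyclic shift shared by all channels, and the leading noise term in its recovery guarantee grows like $\sqrt p$. We ask what happens when each channel carries a further unknown delay from a known set of $J\ge2$ values. We assume white Gaussian noise of known level and fixed $J$. The number of channels is at least logarithmic in the number of comparisons and at most exponential in the effective record length. Registering each channel separately can require a separation of order $p$, already for unsmoothed records and pure shifts. We instead estimate a product over the candidate delays and apply single linkage. When members of a cluster agree up to shifts and delays, a separation of order $p^{1-1/(2J)}$, times a logarithmic factor, suffices for exact recovery. The guarantee extends to clusters that are only connected by chains of similar waveforms. When the delays are multiples of a fixed fraction of the smoothed record, and the shift grid has size polynomial in the number of records, we prove a minimax lower bound that matches up to constants.

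**Keywords:** multivariate functional data; cyclic registration; sensor delay; single linkage; exact recovery; tolerant testing.

## 1 Introduction

Electrical equipment is often monitored by many sensors at once. One reason to add sensors is that a difference between two event types may be too faint to see in any one channel and still be visible in the aggregate. Aggregation is simple when the channels share a clock. When they do not, each must be aligned, and a faint channel contains little information about its own alignment.

Our starting point is the manuscript that introduced TC-CyclicClust, cited below as TCC. That method smooths and centers each record, minimizes a squared distance over a cyclic shift common to the $p$ channels, and applies single linkage. Write $s$ for the size of the random fluctuation of the squared distance in one channel. Up to a logarithm, the leading noise term in Theorem 1 of TCC is $s\sqrt p$, and its authors note that their union bound relies on the shift being shared. They also simulate a design in which every channel receives its own delay, but their theory does not treat such delays as nuisance parameters. We ask how much of the benefit of many channels is due to synchronization.

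Component-specific shifts have been modeled in multivariate functional data (Carroll et al., 2021), and Buschjäger et al. (2026) give diagnostics for misaligned sensors. For one channel, Collier and Dalalyan (2015) test whether two noisy curves agree up to a shift, and Romanov et al. (2021) study the cost of unknown cyclic shifts in estimating a long signal. Without registration, Even et al. (2024) determine recovery thresholds for high-dimensional Gaussian mixtures. We know of no earlier recovery threshold for channel-specific delays. Running the union bound of TCC over all $J^p$ delay patterns gives a noise term of order $ps$, which forfeits all the gain from averaging over channels.

The closest mathematical precedent is tolerant testing of an $\ell_1$ norm (Ingster, 2001; Kania et al., 2025; for discrete distributions, Canonne et al., 2022). The exponent $3/4$ and the square-root dependence on the tolerance found for Gaussian sequences reappear here at $J=2$. Our proofs follow the method of polynomial approximation and moment matching of Lepski et al. (1999) and Cai and Low (2011). Composing a Chebyshev polynomial with an exponential, which gives a resolution of order $\log^{-3/2}$, is an idea of Carpentier et al. (2021). Moment matching for cyclic alignment appears in Bandeira et al. (2020).

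The idea of our procedure is that the minimum of $J$ nonnegative numbers vanishes exactly when their product does, and a product of squared distances can be estimated without bias. Heuristically, a distance $as$ per channel gives a product of at least $a^J$ in units of $s$. This is visible after averaging once $a^J\gg p^{-1/2}$. No delay is ever estimated.

We make three contributions, under the Gaussian model and the ranges of $p$ stated in Section 3.

1. For any set of $J$ delays, we give a dissimilarity for which single linkage recovers the clusters under an explicit condition. Up to logarithms, the required gap is a weighted geometric mean of the synchronized threshold and $ps$, with weights $1/J$ and $1-1/J$, unless the within-cluster spread exceeds this.
2. For delays that are multiples of a fixed fraction of the record, and shift grids of polynomial size, we show that no procedure improves this condition by more than a constant factor. This includes the logarithmic factors.
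3. For unsmoothed records and pure shifts, we show that minimizing over the delay in each channel can fail at a gap of order $ps$, even when $J=2$.

Section 2 defines the procedure and Section 3 states the results. Section 4 discusses their limits. Sections 5–7 contain the proofs.

## 2 Algorithm: Clustering with Channel-Specific Delays

We observe $x_i=(x_i^{(1)},\dots,x_i^{(p)})\in\mathbb R^{T\times p}$ for $i=1,\dots,n$, and keep the preprocessing of TCC. The rolling average $A_\omega:\mathbb R^T\to\mathbb R^\tau$, with $\tau=T-\omega+1$, is
$$(A_\omega x)_t=\omega^{-1}\sum_{j=0}^{\omega-1}x_{t+j}.$$
The centering projection is $P_\tau$. The matrix $\Sigma_\omega=P_\tau A_\omega A_\omega^\top P_\tau$ has operator norm at most $1$ and trace at most $\tau/\omega$. The grid of common shifts is $\mathcal H_b=\{0,b,2b,\dots\}\cap[0,\tau)$.

For $h\in\mathbb Z_\tau$, let $S_h$ be the circular right shift and $C_h$ the trend-corrected shift of TCC, with trend window $\ell$. We use only the following properties of the linear maps $C_h$.

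- **(C1)** $C_0=I$ and $1+\|C_h\|_{\rm op}^2\le\lambda$ for a constant $\lambda$ (TCC, Lemma 5).
- **(C2)** $C_hv=S_hv$ if the first $\ell$ and last $\ell$ entries of $v$ vanish. This holds because both fitted trends are then zero.

The pure shifts $C_h=S_h$ also have these properties.

Let $\mathcal U\subset\mathbb Z_\tau$ be the known set of possible relative delays of a channel, with $0\in\mathcal U$ and $|\mathcal U|=J\ge2$. With $\sigma$ the noise level, put
$$s=\lambda\sigma^2\sqrt{\tau/\omega}.$$
Define positive semidefinite matrices $G_h$ on $\mathbb R^{2T}$ by
$$v^\top G_hv=\frac{\|P_\tau A_\omega v'-C_hP_\tau A_\omega v''\|^2}{\lambda\sqrt{\tau/\omega}},\qquad v=(v',v'').$$
The nonzero eigenvalues of $G_h$ are those of $(\Sigma_\omega+C_h\Sigma_\omega C_h^\top)/(\lambda\sqrt{\tau/\omega})$. Since $\|\Sigma_\omega\|_F^2\le\tau/\omega$,
$$\|G_h\|_F\le1,\qquad \|G_h\|_{\rm op}\le\sqrt{\omega/\tau}. \tag{1}$$

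The procedure has a confidence parameter $\delta\in(0,1)$ and an integer degree $1\le m\le\tau/\omega$. Set
$$\Lambda=\log\frac{5n^2|\mathcal H_b|}{\delta},\qquad \epsilon=\sqrt{\Lambda/p},\qquad \Gamma=7\log(e/\epsilon),\qquad \varrho=m^{-3/2}.$$
With $\mathsf T_k$ the Chebyshev polynomials of the first kind, define
$$\phi(\theta)=\frac1{2m}\sum_{k=1}^m\Big\{1-\mathsf T_k\big(e^{-\theta/(8J\sqrt m)}\big)\Big\}.$$
This function is a smooth substitute for $\min(1,\theta/\varrho)$.

Fix an ordered pair $(i,j)$ and a shift $h\in\mathcal H_b$, and write $\theta_u(v)=v^\top G_{h+u}v$. To measure small and moderate channel distances we use
$$\Phi_0(v)=\prod_{u\in\mathcal U}\phi\big(\theta_u(v)\big),\qquad 
\Phi_1(v)=\sum_{k\ge1:\ 2^k\varrho\le8\Gamma}2^k\varrho\prod_{u\in\mathcal U}\phi\big(2^{-k}\theta_u(v)\big)^2 .$$
After expanding the products, both are finite linear combinations of functions $e^{-v^\top Av}$ with $A$ positive semidefinite. Let $\widehat\Phi_0$ and $\widehat\Phi_1$ be obtained by replacing each such function with
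$$E_A(X)=\det(I-2A)^{-1/2}\exp\{-X^\top A(I-2A)^{-1}X\}. \tag{2}$$

Put $X_r=\sigma^{-1}(x_i^{(r)},x_j^{(r)})$, $V_0=e^{3Jm}$ and $V_1=16\Gamma V_0$. For $k=0,1$, clip each $\widehat\Phi_k(X_r)$ to $[-V_k/\epsilon,V_k/\epsilon]$, and let $\widehat N_k$ be the average of the clipped values over $r$. Large channel distances are measured directly:
$$\widehat N_2=\frac1p\sum_{r=1}^p\Big(\min_{u\in\mathcal U}\{X_r^\top G_{h+u}X_r-\operatorname{tr}G_{h+u}\}-\Gamma\Big)_+ .$$
The directed dissimilarity is
$$d_h(i,j)=\varrho\,(\widehat N_0)_+^{1/J}+\widehat N_1+\widehat N_2. \tag{3}$$

> **Algorithm 1.** Clustering with channel-specific delays
>
> **Require:** records, noise level $\sigma$, number of clusters $K$, delays $\mathcal U$, parameters $\omega,b,m,\delta$.
> 1. Compute (3) for every ordered pair $i\ne j$ and every $h\in\mathcal H_b$.
> 2. Set $d_{ij}=\min_{h\in\mathcal H_b}\min\{d_h(i,j),d_h(j,i)\}$.
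> 3. Run single linkage on $(d_{ij})$ until $K$ clusters remain, and return them.

The values $d_{ij}$ may be negative, but single linkage uses only their order. For fixed $J$, the number of arithmetic operations is polynomial in $n$, $p$ and $T$.

## 3 Theory

We use the homoskedastic model of TCC,
$$x_i^{(r)}=g_i^{(r)}+\sigma\xi_i^{(r)},$$
where the signals $g_i^{(r)}$ are deterministic, the $\xi_i^{(r)}$ are independent $N(0,I_T)$ vectors, and $\sigma$ is known. The signals need not be smooth or bounded. With $f_i^{(r)}=P_\tau A_\omega g_i^{(r)}$, define the delay-adjusted signal distance
$$\eta(i,j)=\min_{(i',j')\in\{(i,j),(j,i)\}}\ \min_{h\in\mathcal H_b}\ \sum_{r=1}^p\min_{u\in\mathcal U}\big\|f_{i'}^{(r)}-C_{h+u}f_{j'}^{(r)}\big\|^2. \tag{4}$$
For $\mathcal U=\{0\}$ this is the signal distance of TCC.

Let $\mathcal F(\mathcal B,\mathcal W)$ be the class of signals, together with a partition into clusters of at least two records, such that:

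- $\eta(i,j)\ge\mathcal B$ whenever $i$ and $j$ lie in different clusters;
- every cluster has a spanning tree whose edges satisfy $\eta(i,j)\le\mathcal W$.

The number of clusters $K$ is arbitrary and is given to the procedure. The threshold for this class is
$$\Psi_J(\mathcal W,\Lambda)=\mathcal S+\mathcal S^{1/J}\Big(\frac{ps}{\mathcal L^{3/2}}\Big)^{1-1/J}, \tag{5}$$
where
$$\mathcal S=\mathcal W+s\sqrt{p\Lambda},\qquad \mathcal L=\log\Big(e+\frac{\mathcal W}{s\sqrt{p\Lambda}}\Big).$$
The quantity $\mathcal S$ collects the leading terms of the synchronized guarantee in TCC.

**Theorem 1.** *Let $|\mathcal U|=J\ge2$ and $\Lambda\le p\le e^{\tau/\omega}$. Take $m=\lceil\mathcal L/(6J^2)\rceil$ if $\mathcal W<ps$, and $m=1$ otherwise. There is a constant $C$, depending only on $J$, such that if*
$$\mathcal B\ge C\,\Psi_J(\mathcal W,\Lambda),$$
*then on every member of $\mathcal F(\mathcal B,\mathcal W)$ Algorithm 1 returns the true partition with probability at least $1-\delta$. For the choice $m=1$, which does not use $\mathcal W$, the same holds with $\mathcal L$ replaced by $1$ in (5).*

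A more obvious extension of TC-CyclicClust evaluates (4) on the data, with $P_\tau A_\omega x_i^{(r)}$ in place of $f_i^{(r)}$. Call the result $\widetilde\eta$. Minimizing over delays lowers the distance between faint records and leaves the distance between strongly marked records unchanged. This bias adds up over the channels.

**Lemma 1.** *Let $\omega=1$, $C_h=S_h$ and $|\mathcal U|\ge2$. There are absolute constants $c,C>0$ with the following property. If $0<\mathcal B\le c\sigma^2p\sqrt T$, then on some member of $\mathcal F(\mathcal B,0)$ with $n=6$ and $K=3$, single linkage applied to $\widetilde\eta$ fails with probability at least $1-C/p$.*

The next lower bound applies to all procedures. In its statement, $\mathcal U$ is allowed to have more than $J$ elements.

**Theorem 2.** *Let $q\ge3$ divide $\tau$, and suppose that $\mathcal U$ contains $J\ge2$ multiples of $\tau/q$. There are constants $c,C>0$, depending only on $q,\ell,\lambda$, with the following property. If $n\ge10$, $C\log n\le p\le e^{\tau/(C\omega)}$, and*
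$$\mathcal W<\mathcal B\le c\,\Psi_J(\mathcal W,\log n),$$
*then every procedure fails to return the true partition with probability at least $1/4$ on some member of $\mathcal F(\mathcal B,\mathcal W)$.*

Suppose that all $J$ delays are multiples of $\tau/q$, with $q$ fixed, and that $|\mathcal H_b|$ is at most a fixed power of $n$. With $\delta=1/n$ we have $\Lambda\asymp\log n$, so the two theorems match throughout their common range of $p$. The smallest gap that permits exact recovery then has the following order.

| Within-cluster bound | Order of the critical gap $\mathcal B$ |
|---|---|
| $\mathcal W\le s\sqrt{p\log n}$ | $s\,p^{1-1/(2J)}(\log n)^{1/(2J)}$ |
| $s\sqrt{p\log n}\le\mathcal W\le ps/\mathcal L^{3/2}$ | $\mathcal W^{1/J}(ps/\mathcal L^{3/2})^{1-1/J}$ |
| $\mathcal W\ge ps/\mathcal L^{3/2}$ | $\mathcal W$ |

One alternative delay per channel therefore raises the exponent of $p$ from $1/2$ to $3/4$, and a second raises it to $5/6$.

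The middle row has no counterpart for synchronized sensors. There the within-cluster distances are already above the synchronized noise level, yet the necessary ratio $\mathcal B/\mathcal W$ can be a power of $p$.

Theorem 2 also covers completely unsynchronized sensors, $\mathcal U=\mathbb Z_\tau$. For these it gives an exponent of at least $1-1/(2q)$ for each fixed divisor $q\ge3$ of $\tau$.

## 4 Discussion and Future Work

The misalignment design of TCC produces $13$ relative delays, all multiples of $T/400$. Without smoothing, this delay set meets the hypothesis of Theorem 2 and has worst-case exponent $25/26$. This does not conflict with the good performance reported there, which concerns five channels and pulses much wider than the delays. Our results describe worst-case signals and many channels. The constants are large, and we report no simulations.

Several questions remain. For general delay sets we have the upper bound but no matching lower bound. Our construction uses a large subspace on which every delay acts as a rotation, and we do not know whether the exponent is the same without one. We have also not determined the dependence on growing $J$, the critical size of $\mathcal B-\mathcal W$ when $\mathcal B\asymp\mathcal W$, or the effect of unknown noise levels.

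## 5 Proof of Theorem 1

In this section $c$ and $C$ denote positive constants that depend only on $J$. The hypotheses give $\epsilon\le1$ and $p\ge3$. They also give $m\le\tau/\omega$, since either $m=1\le\log p$, or
$$m\le\mathcal L/12\le\log(e+\sqrt p)/12\le\log p .$$

Fix $(i,j,h)$ and write
$$v_r=\mathbb EX_r,\qquad \eta_r=\min_{u\in\mathcal U}\theta_u(v_r),\qquad \bar\eta=\frac1p\sum_r\eta_r,\qquad N_k=\frac1p\sum_r\Phi_k(v_r).$$
The minimum of $\bar\eta$ over $h$ and both orientations is $\eta(i,j)/(ps)$.

The proof has three ingredients. First, the two products capture all channel distances up to $8\Gamma$.

**Lemma 2.** *We have*
$$\frac cp\sum_{r:\ \eta_r\le8\Gamma}\eta_r\ \le\ \varrho N_0^{1/J}+N_1\ \le\ C\big(\bar\eta+\bar\eta^{1/J}\varrho^{1-1/J}\big).$$

Second, the products can be estimated with an accuracy that does not depend on the signals.

**Lemma 3.** *For each $k\in\{0,1\}$, with probability at least $1-2e^{-\Lambda}$,*
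$$|\widehat N_k-N_k|\le4V_k\epsilon .$$

Third, the last statistic captures the remaining channels.

**Lemma 4.** *With probability at least $1-e^{-\Lambda}$,*
$$\frac1{4p}\sum_{r:\ \eta_r>8\Gamma}\eta_r-C\epsilon\ \le\ \widehat N_2\ \le\ \tfrac32\bar\eta+C\epsilon .$$

We now prove the theorem. By a union bound, Lemmas 3 and 4 hold for all $(i,j,h)$ with probability at least $1-\delta$. We work on this event. Use $|x^{1/J}-y^{1/J}|\le|x-y|^{1/J}$ for $x,y\ge0$, and $\Gamma\epsilon\le C\epsilon^{1/2}\le C\epsilon^{1/J}$. The three lemmas then give
$$c\,\bar\eta-Ce^{3Jm}\epsilon^{1/J}\ \le\ d_h(i,j)\ \le\ C\big(\bar\eta+\bar\eta^{1/J}\varrho^{1-1/J}+e^{3Jm}\epsilon^{1/J}\big).$$
Both bounds increase with $\bar\eta$. They therefore hold for $d_{ij}$ with $\eta(i,j)/(ps)$ in place of $\bar\eta$.

Put $w=\mathcal W/(ps)$, and suppose that for a sufficiently large $C$,
$$\frac{\mathcal B}{ps}\ge C\big(w+w^{1/J}\varrho^{1-1/J}+e^{3Jm}\epsilon^{1/J}\big). \tag{6}$$
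Then every edge of the within-cluster spanning trees has a strictly smaller dissimilarity than every between-cluster pair. Single linkage thus connects each cluster before it joins two of them, and it returns the true partition.

It remains to bound the bracket in (6) by $C\Psi_J/(ps)$. If $m=1$, the bracket is at most $C\{w+(w+\epsilon)^{1/J}\}$. This proves the last assertion of the theorem. It also settles the case $w\ge1$, where the bracket is at most $Cw$.

If $w<1$, the choice of $m$ gives $\varrho\le C\mathcal L^{-3/2}$ and $e^{3Jm}\le e^{3J}e^{\mathcal L/(2J)}$. Since $\epsilon e^{\mathcal L}=e\epsilon+w$,
$$e^{3Jm}\epsilon^{1/J}\le C(w+\epsilon)^{1/J}e^{-\mathcal L/(2J)}\le C(w+\epsilon)^{1/J}\mathcal L^{-\frac32(1-1/J)}.$$
Each term in the bracket is therefore at most $C\Psi_J/(ps)$. ∎

### 5.1 Proofs of the Auxiliary Results

**Proof of Lemma 2.** We first show that for $\theta\ge0$,
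$$c\min(1,\theta/\varrho)\le\phi(\theta)\le\min(1,C\theta/\varrho). \tag{7}$$
Write $e^{-\theta/(8J\sqrt m)}=\cos\vartheta$ with $0\le\vartheta<\pi/2$. Then $\vartheta^2\asymp\min(1,\theta/\sqrt m)$, and
$$\phi(\theta)=\frac1m\sum_{k=1}^m\sin^2(k\vartheta/2)\le\min(1,m^2\vartheta^2/4).$$
If $m\vartheta\le\pi$, then $\sin(k\vartheta/2)\ge k\vartheta/\pi$, so $\phi(\theta)\ge m^2\vartheta^2/(3\pi^2)$. If $m\vartheta>\pi$, then
$$\sum_{k=1}^m\cos k\vartheta\le\frac1{2\sin(\vartheta/2)}\le\frac{\pi}{2\vartheta}<\frac m2,$$
so $\phi(\theta)\ge1/4$. This proves (7).

For the upper bound, keep only the factor at the minimizing delay. This gives $\Phi_0(v_r)\le C\eta_r/\varrho$ and
$$\Phi_1(v_r)\le C\sum_{k\in\mathbb Z}2^k\varrho\,\min\{1,(\eta_r/(2^k\varrho))^2\}\le C\eta_r .$$
Averaging over $r$ gives the claim.

For the lower bound, if $\eta_r\le2\varrho$ then $\Phi_0(v_r)\ge c(\eta_r/\varrho)^J$. By Jensen's inequality,
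$$\varrho N_0^{1/J}\ge\frac cp\sum_{r:\ \eta_r\le2\varrho}\eta_r .$$
If $2\varrho<\eta_r\le8\Gamma$, the index $k$ with $2^k\varrho\le\eta_r<2^{k+1}\varrho$ occurs in $\Phi_1$. By (7), its term is at least $c\eta_r$. ∎

**Proof of Lemma 3.** Each matrix $A$ in the expansions is a combination of $J$ matrices $G_{h+u}$, with coefficients between $0$ and $\sqrt m/(4J)$. By (1) and $m\le\tau/\omega$, we have $\|A\|_F\le\sqrt m/4$ and $\|A\|_{\rm op}\le1/4$. In particular, (2) is well defined.

For a scalar $Y\sim N(y,1)$ and $\beta\ge0$,
$$\mathbb Ee^{-\beta Y^2}=(1+2\beta)^{-1/2}e^{-\beta y^2/(1+2\beta)}.$$
Diagonalize $A$. For each eigenvalue $a$, apply this identity with $\beta=a/(1-2a)$ and with twice that value. For $X\sim N(v,I)$ we obtain
$$\mathbb E\,E_A(X)=e^{-v^\top Av},\qquad \mathbb E\,E_A(X)^2\le\det(I-4A^2)^{-1/2}\le e^{4\|A\|_F^2}\le e^{m/4}.$$
Hence $\widehat\Phi_k(X_r)$ is unbiased for $\Phi_k(v_r)$.

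The absolute values of the coefficients of $\mathsf T_k$ sum to at most $(1+\sqrt2)^k$, so those of $\phi$ sum to at most $3^m$. The estimator of each product therefore has $L^2$ norm at most $3^{2Jm}e^{m/8}\le V_0$. The weights $2^k\varrho$ in $\Phi_1$ sum to at most $16\Gamma$. Thus $\mathbb E\widehat\Phi_k(X_r)^2\le V_k^2$ for $k=0,1$.

Clipping at $V_k/\epsilon$ changes each mean by at most $V_k\epsilon$. The clipped variables are independent. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$ their average differs from its mean by at most
$$V_k\sqrt{2\Lambda/p}+\frac{4V_k\Lambda}{3\epsilon p}\le3V_k\epsilon .\qquad∎$$

**Proof of Lemma 4.** Write $X_r=v_r+\xi$, $G=G_{h+u}$, $\theta=\theta_u(v_r)$ and $Z_{ru}=X_r^\top GX_r-\operatorname{tr}G$. Then
$$Z_{ru}-\theta=2\langle Gv_r,\xi\rangle+(\xi^\top G\xi-\operatorname{tr}G).$$
The first term is Gaussian with variance at most $4\theta$. By Laurent and Massart (2000, Lemma 1), the second exceeds $2\|G\|_F\sqrt x+2\|G\|_{\rm op}x$ in absolute value with probability at most $2e^{-x}$. So with probability at least $1-4e^{-x}$,
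$$|Z_{ru}-\theta|\le2\sqrt{2\theta x}+2\sqrt x+2x\le\theta/2+1+7x .$$

Define $R_r=\max_u\{|Z_{ru}-\theta_u(v_r)|-\theta_u(v_r)/2\}$ and $D_r=(R_r-\Gamma)_+$. The preceding bound gives $\mathbb P(D_r>y)\le4J\epsilon e^{-y/7}$ for $y\ge0$. Hence $\mathbb Ee^{D_r/14}\le1+4J\epsilon$. By independence and Markov's inequality, with probability at least $1-e^{-\Lambda}$,
$$\frac1p\sum_rD_r\le14(4J\epsilon+\epsilon^2)\le C\epsilon .$$

Finally, $\eta_r/2-R_r\le\min_uZ_{ru}\le3\eta_r/2+R_r$, and therefore
$$(\eta_r/2-2\Gamma)_+-D_r\le\big(\min_uZ_{ru}-\Gamma\big)_+\le\tfrac32\eta_r+D_r .$$
Average over $r$, and note that $\eta_r/2-2\Gamma\ge\eta_r/4$ when $\eta_r>8\Gamma$. ∎

## 6 Proof of Theorem 2

By scaling we take $\sigma=1$. Constants now depend only on $q,\ell,\lambda$; note that $J\le q$. We construct many groups of four records. Exactly one group forms a single cluster, and we show that it cannot be located.

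**Step 1: A subspace on which delays are rotations.** Put $\beta=\tau/q$ and
$$N=\lfloor(\beta-2\ell)/(2\omega)\rfloor-2.$$
For a large enough constant in the hypothesis on $p$, we have $cs\le\sqrt N\le s$ and $N\ge3\log(e+\sqrt p)$.

For $0\le k<q$ and $1\le l\le N+2$, let $e_{kl}\in\mathbb R^T$ be the unit-norm rectangular pulse supported on
$$k\beta+\ell+(2l-1)\omega+\{1,\dots,\omega\}.$$
The triangular pulses $A_\omega e_{kl}$ have disjoint supports, which avoid the first and last $\ell$ coordinates. Their common squared norm is $\gamma=(2\omega^2+1)/(3\omega^2)\in[2/3,1]$. By (C2), $C_h=S_h$ on their span.

With $\zeta=e^{2\pi\mathrm i/q}$, define
$$F(z)=\sqrt{2/q}\sum_{k=0}^{q-1}\sum_{l=1}^N\operatorname{Re}(\zeta^kz_l)\,e_{kl}\quad(z\in\mathbb C^N),\qquad \alpha=\sum_{k=0}^{q-1}(e_{k,N+1}-e_{k,N+2}).$$
Since $q\ge3$, the map $F$ is a real-linear isometry. The vectors $A_\omega F(z)$ and $A_\omega\alpha$ are already centered, and
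$$S_{k\beta}A_\omega F(z)=A_\omega F(\zeta^{-k}z).$$
The vector $A_\omega\alpha$ has period $\beta$ and a unique maximum in each period. It is therefore fixed by $S_h$ exactly when $\beta$ divides $h$. It will serve as an anchor, a device taken from the proof of Lemma 1 in TCC.

Let $M=\lfloor(n-2)/4\rfloor\ge2$. Group $j\in\{1,\dots,M\}$ has four records. In channel $r$, two of them have the first signal below and two have the second:
$$jL\alpha+F(z_{jr}),\qquad jL\alpha+F(e^{\mathrm i\varphi_{jr}}z_{jr}).$$
Here $L$ is a large known number. The remaining records, between two and five of them, have signal zero and form one cluster. Within a group, the squared channel distance between the two signals at total shift $k\beta$ is
$$\gamma\,|1-\zeta^{-k}e^{\mathrm i\varphi_{jr}}|^2\,\|z_{jr}\|^2, \tag{8}$$
with $k$ replaced by $-k$ in the opposite orientation. Let $\Theta$ be the set of angles $2\pi k/q$ corresponding to the $J$ given delays $k\beta\in\mathcal U$.

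**Step 2: Two priors for one channel.** Draw a pair $(y,\varphi)$ with $y\ge0$, and then draw $z\sim\mathcal{CN}(0,yN^{-1/2}I_N)$. Thus $\mathbb E(\|z\|^2\mid y)=y\sqrt N$.

Subtract the anchor, average the duplicated records, and project on the range of $F$. This gives the sufficient statistic
$$(z,e^{\mathrm i\varphi}z)+\xi,\qquad \xi\sim\mathcal{CN}(0,I_{2N}). \tag{9}$$
Write $P_k$ for its law when $(y,\varphi)\sim\Pi_k$. The following lemma is proved at the end of the section.

**Lemma 5.** *Let $0\le m\le N$ be an integer, $y_1=\frac1{10}\max(m,1)^{-3/2}$, and $0<a\le y_1$. There are priors $\Pi_0,\Pi_1$ such that:*

*(a) $\Pi_1(y=a,\ \varphi=\pi/q)\ge c$;*

*(b) $\mathbb E_{\Pi_0}[y\,\mathbf 1\{\varphi\notin\Theta\}]$ is zero if $m=0$, and at most $a^Jy_1^{1-J}/2$ if $m\ge1$;*

*(c) $\chi^2(P_0,P_1)\le Ca^{2J}e^{-m}$.*

Put $w=\mathcal W/(ps)$, $\epsilon=\sqrt{(\log n)/p}\le1$ and $\mathcal L=\log(e+w/\epsilon)$, and abbreviate $\Psi=\Psi_J(\mathcal W,\log n)$. If $w>\max(\epsilon,\mathcal L^{-3/2})$, then $\Psi\le4\mathcal W$, and the theorem is vacuous for $c\le1/4$. Otherwise, with a small constant $c_1\le1/10$, we choose $m$ and $a$ as follows.

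- If $w\le\epsilon$, take $m=0$ and $a=c_1\epsilon^{1/J}$.
- If $\epsilon<w\le\mathcal L^{-3/2}$, take $m=\lceil2\mathcal L\rceil$ and $a=c_1w^{1/J}y_1^{1-1/J}$. Here $m\le3\mathcal L\le N$ and $w\le52y_1$, so $a\le y_1$.

In the second case $e^{-m}\le(\epsilon/w)^2$. In both cases, therefore,
$$psa\ge c\,c_1\Psi,\qquad p\,\chi^2(P_0,P_1)\le Cc_1^{2J}\log n\le\tfrac1{50}\log M, \tag{10}$$
where the last inequality fixes $c_1$.

**Step 3: The configuration belongs to the class.** Choose $Z$ uniformly from $\{1,\dots,M\}$. Draw all channels independently, using $\Pi_0$ in group $Z$ and $\Pi_1$ in the other groups. Declare group $Z$ to be one cluster, and split every other group into its two pairs. Then $K=2M$ for every value of $Z$.

Take $L$ so large that, with probability at least $0.95$, two things hold. Records from different groups, or from a group and the zero cluster, have $\eta\ge\mathcal B$. Also, within a group, any total shift that is not a multiple of $\beta$ costs at least $\mathcal B$ in any channel. This is possible because the norms of the anchors differ by multiples of $L\|A_\omega\alpha\|$, the anchor is moved by all such shifts, and the law of the $z_{jr}$ does not depend on $L$.

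Consider a group $j\ne Z$. By (a) and the Paley–Zygmund inequality, each channel satisfies $\varphi=\pi/q$ and $\|z\|^2\ge a\sqrt N/2$ with probability at least $c$. In such a channel, (8) is at least $ca\sqrt N$ for every $k$. By Chernoff's bound and $p\ge C\log n$, with probability at least $0.95$ every such group has at least $cp$ of these channels. By (10), its two pairs are then at distance at least $\mathcal B$, provided the constant $c$ in the theorem is small enough.

In group $Z$, take $h=0$. A channel with $\varphi\in\Theta$ costs zero at the appropriate delay, and any other channel costs at most $4\|z\|^2$. If $m=0$, the total cost is zero almost surely. If $m\ge1$, its expectation is at most $2p\sqrt Nc_1^Jw\le\mathcal W/20$ by (b). By Markov's inequality, the total is at most $\mathcal W$ with probability at least $0.95$.

The configuration thus belongs to $\mathcal F(\mathcal B,\mathcal W)$ with probability at least $0.85$.

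**Step 4: The exceptional group cannot be found.** Let $Q_j$ be the law of the data given $Z=j$. Let $Q$ be their law when all groups use $\Pi_1$. By (10),
$$\chi^2(Q_j,Q)=\{1+\chi^2(P_0,P_1)\}^p-1\le M^{1/50}-1 .$$
Let $\mathcal E_j$ be the event that the procedure returns the partition associated with $Z=j$. These events are disjoint, and the Cauchy–Schwarz inequality gives
$$Q_j(\mathcal E_j)\le Q(\mathcal E_j)+\sqrt{\chi^2(Q_j,Q)\,Q(\mathcal E_j)}.$$
Hence
$$\frac1M\sum_jQ_j(\mathcal E_j)\le\frac1M+\sqrt{\frac{M^{1/50}-1}{M}}\le0.6 .$$
The procedure fails with probability at least $0.4$ under the prior. By Step 3, it fails with probability at least $0.25$ on some member of the class. ∎

**Proof of Lemma 5.** Let $\nu_0$ be uniform on $\Theta$. Its $J\times J$ Toeplitz moment matrix is positive definite, because the Vandermonde matrix of $J$ distinct points is invertible. The moment matrix of $\nu_0-c_2\delta_{\pi/q}$ is still positive definite for some $c_2>0$ depending only on $q$.

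By the Carathéodory–Toeplitz theorem (Grenander and Szegő, 1958), every positive definite Toeplitz matrix is the moment matrix of a positive measure on the circle. Adding $c_2\delta_{\pi/q}$ back to such a measure gives a probability measure $\nu_1\ge c_2\delta_{\pi/q}$. It agrees with $\nu_0$ on all trigonometric polynomials of degree less than $J$.

Next put $y_j=j^2y_1$ for $1\le j\le m$, and let $l_1,\dots,l_m$ be the Lagrange basis polynomials for these nodes. Since $0<a\le y_1$,
$$|l_j(a)|\le\prod_{k\ne j}\frac{k^2}{|k^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2 .$$
Define the signed measure
$$\mu=\delta_a-\sum_{j=1}^ml_j(a)\,(a/y_j)^J\delta_{y_j}.$$
Exactness of interpolation gives $\int y^kd\mu=0$ for $J\le k<J+m$.

Write $\mu=\mu_+-\mu_-$ by grouping these terms according to sign, with $\delta_a$ placed in $\mu_+$. Since $J\ge2$, the total mass of $\mu_++\mu_-$ is at most $1+2\sum_jj^{-4}<4$, and
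$$\int y\,d\mu_-\le2a^Jy_1^{1-J}\sum_jj^{-2}\le4a^Jy_1^{1-J}.$$
Let $\Pi_0$ and $\Pi_1$ be, respectively,
$$\tfrac18(\mu_+\otimes\nu_0+\mu_-\otimes\nu_1)\qquad\text{and}\qquad\tfrac18(\mu_+\otimes\nu_1+\mu_-\otimes\nu_0),$$
each completed by the same atom at $(0,0)$, whose mass is at least $1/2$. Properties (a) and (b) follow. Moreover,
$$\Pi_0-\Pi_1=\tfrac18\,\mu\otimes(\nu_0-\nu_1).$$

For (c), given $(y,\varphi)$, the statistic (9) consists of $N$ independent $\mathcal{CN}(0,I_2+D)$ vectors, where $D=yN^{-1/2}vv^*$ and $v=(1,e^{\mathrm i\varphi})^\top$. Here $\|D\|_{\rm op}\le1/5$. Take likelihood ratios with respect to pure noise. A Gaussian integral shows that the inner product of two of them is
$$\det(I-DD')^{-N}=\sum_{k\ge0}\binom{N+k-1}{k}\Big(\frac{yy'}{N}\Big)^k\{2+2\cos(\varphi-\varphi')\}^k .$$

The last factor is a trigonometric polynomial of degree $k$, bounded by $4^k$. Integrate against $\Pi_0-\Pi_1$ in both arguments. The angular measures remove the terms with $k<J$, and $\mu$ removes those with $J\le k<J+m$. The atom at zero makes the likelihood ratio of $P_1$ at least $1/2$. Also,
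$$N^{-k}\binom{N+k-1}{k}\le e^k(1/k+1/N)^k.$$
Consequently
$$\chi^2(P_0,P_1)\le\sum_{k\ge J+m}\Big(\frac{8e}{\max(m,1)}\Big)^k\Big(\int y^kd\mu\Big)^2 .$$

If $m=0$, this equals $\sum_{k\ge J}(8ea^2)^k\le Ca^{2J}$, since $a\le1/10$. If $m\ge1$, then $|\int y^kd\mu|\le3m\,a^Jy_m^{k-J}$ and $y_m^2=m/100$. The sum is then at most
$$9m^2a^{2J}(100/m)^J\sum_{k\ge J+m}(8e/100)^k\le Ca^{2J}4^{-m}.\qquad∎$$

## 7 Proof of Lemma 1

Take $\sigma=1$ and the clusters $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. Records 1 and 2 have signal $Lv$ in every channel, where $v$ is centered and is fixed by no nonzero shift. Records 3 and 4 have signal zero. Records 5 and 6 share a centered signal of total squared norm $\mathcal B$. For large $L$ this configuration belongs to $\mathcal F(\mathcal B,0)$.

Increase $L$ until, with probability at least $1-1/p$, the best total shift between records 1 and 2 is zero in every channel. On this event $\widetilde\eta(1,2)$ equals
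$$\sum_r\|P_T(\xi_1^{(r)}-\xi_2^{(r)})\|^2,$$
a variable with mean $2p(T-1)$ and variance $8p(T-1)$.

Fix a nonzero $u\in\mathcal U$, and put $Y_{rk}=\|P_Tx_5^{(r)}-S_kP_Tx_3^{(r)}\|^2$ for $k\in\{0,u\}$. Both variables have mean $\|g_5^{(r)}\|^2+2(T-1)$ and variance $8\|g_5^{(r)}\|^2+8(T-1)$. Given record 3, their difference is Gaussian with standard deviation $2\|(S_u-I)\xi_3^{(r)}\|$. The square of this norm has mean $2T$ and second moment at most $3(2T)^2$. Hölder's inequality then gives $\mathbb E|Y_{r0}-Y_{ru}|\ge2c'\sqrt T$ for an absolute constant $c'>0$.

It follows that $\widetilde\eta(3,5)\le\sum_r\min(Y_{r0},Y_{ru})$, and the sum has mean at most
$$\mathcal B+2p(T-1)-c'p\sqrt T$$
and variance at most $16(\mathcal B+pT)$. If $\mathcal B\le c'p\sqrt T/2$, Chebyshev's inequality gives $\widetilde\eta(3,5)<\widetilde\eta(1,2)$ with probability at least $1-C/p$. Single linkage then joins records 3 and 5 before it can form the cluster $\{1,2\}$. ∎

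## References

Bandeira, A. S., Niles-Weed, J., and Rigollet, P. (2020). Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2.

Buschjäger, S., Frichert, M., Kuhse, D., and Chen, J.-J. (2026). Diagnosing temporal misalignment in multichannel time-series classification with minimum description length. arXiv:2609.14595.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Canonne, C. L., Jain, A., Kamath, G., and Li, J. (2022). The price of tolerance in distribution testing. *Conference on Learning Theory*.

Carpentier, A., Delattre, S., Roquain, E., and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics*, 49.

Carroll, C., Müller, H.-G., and Kneip, A. (2021). Cross-component registration for multivariate functional data, with application to growth curves. *Biometrics*, 77.

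Collier, O. and Dalalyan, A. S. (2015). Curve registration by nonparametric goodness-of-fit testing. *Journal of Statistical Planning and Inference*, 162.

Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications*. University of California Press.

Ingster, Yu. I. (2001). On testing a hypothesis which is close to a simple hypothesis. *Theory of Probability and Its Applications*, 45.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv preprint.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

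Romanov, E., Bendory, T., and Ordentlich, O. (2021). Multi-reference alignment in high dimensions: sample complexity and phase transition. *SIAM Journal on Mathematics of Data Science*, 3.

TCC. Manuscript introducing TC-CyclicClust, trend-corrected cyclic clustering of electrical event waveforms. The copy consulted gives no title or authors.
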